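# A short proof of the convergence rate of the MpCN algorithm in high dimension with heavy-tailed target distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamatani proved that the mixed preconditioned Crank–Nicolson (MpCN) algorithm has convergence rate $d$ for a class of scale mixtures of $d$-dimensional normal distributions. We give a short, self-contained proof that uses no limit process. At a fixed scale the proposal is a Gaussian autoregression, whose spectral gap does not depend on $d$. Different scales are compared by the Cramér–Rao inequality, and the factor $d$ is the Fisher information of the scale. The proof needs only a positive continuous mixing density, and the convergence is uniform over bounded measurable functions of all $d$ coordinates. The same estimates give consistency for Gaussian targets.

## 1 Introduction

Heavy tails slow down many Markov chain Monte Carlo (MCMC) methods, and the effect grows with the dimension $d$. For a class of scale mixtures of normal distributions, Kamatani (2014a) showed that the best convergence rate of the random-walk Metropolis algorithm is $d^2$. Kamatani (2014b) introduced the MpCN algorithm and proved, as his main theorem (Theorem 3.3 there), that it attains the rate $d$.

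His proof goes through a diffusion limit. The drift and variance of the radial process are estimated by Malliavin calculus and Stein's method. The limit equation is shown to be well posed and ergodic, and a semimartingale convergence theorem is applied. An averaging lemma then combines the slow radius with the fast coordinates. Later, Kamatani (2017) showed that the log-radius has a random-walk Metropolis structure and deduced geometric ergodicity in fixed dimension.

In this paper we replace all of these steps by a variance inequality for a single transition. It says that a bounded function is nearly constant if its mean squared change in one step is $o(1/d)$. The theorem then follows from a telescoping sum.

The general tools are known. Splitting a variance into parts within and between the components of a mixture underlies the decomposition method of Madras and Randall (2002). It also underlies the two-scale criteria of Grunewald et al. (2009), Ge et al. (2018, Theorem D.3) and Srinivasan (2025). Our inequality is of the weak Poincaré type studied by Röckner and Wang (2001) and Andrieu et al. (2022).

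Two recent papers are closest in method. Qin (2026) decomposes scale mixtures along the log-scale and finds a factor $d$ for the passage between scales, with applications to the random-walk Metropolis, proximal and Gibbs samplers. Andrieu and Power (2026) use the Cramér–Rao inequality to transfer Poincaré inequalities from diffusions to Markov chains, and our Lemma 4.2 is the same device. The step specific to MpCN is Lemma 4.1, which compares the chain directly with autoregressions that have no rejection step. No result of the papers above is assumed in the proofs.

Section 2 describes the algorithm. Section 3 states the results and Section 4 proves them. The appendix verifies two standard Gaussian facts.

### 1.1 Notation

- The state space is $\mathbb R^d\setminus\{0\}$, and $\mathcal F_d$ is the set of Borel functions from it to $[0,1]$. We write $\nu(f)=\int f\,\mathrm d\nu$.
- For $t\in\mathbb R$, let $\gamma_t=N_d(0,e^tI_d)$, with density $\phi_t$.
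- Let $\xi_d$ be chi-squared with $d$ degrees of freedom. Put $\eta_d=\log(\xi_d/d)$ and $\ell(x)=\log(\|x\|^2/d)$. Under $\gamma_t$, the function $\ell$ has the law of $t+\eta_d$.
- Fix $\rho\in(0,1)$. For independent $W,W'\sim N_d(0,I_d)$, put
$$U_t=e^{t/2}W,\qquad V_t=e^{t/2}\big(\sqrt\rho\,W+\sqrt{1-\rho}\,W'\big).$$
The pair $(U_t,V_t)$ is exchangeable, with marginals $\gamma_t$.

## 2 The MpCN algorithm and its Dirichlet form

Let $P_d$ be a probability distribution with a positive finite density $p_d$. From the state $x$, the MpCN algorithm moves as follows.

- Draw $Z$ from the law of $\|x\|^2/\xi_d$, which is $\mathrm{InvGamma}(d/2,\|x\|^2/2)$.
- Propose $y\sim N_d(\sqrt\rho\,x,(1-\rho)ZI_d)$.
- Move to $y$ with probability $\min\{1,\,p_d(y)\|y\|^d/(p_d(x)\|x\|^d)\}$. Otherwise stay at $x$.

Write $K$ for the transition kernel, and $\mathrm{MpCN}(P_d)$ for the law of the chain $\{X_m^d\}_{m\ge0}$ with $X_0^d\sim P_d$. The Dirichlet form is
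$$\mathcal E(g)=\tfrac12\,\mathbb E\big[(g(X_1^d)-g(X_0^d))^2\big].$$

Given $x$, the variable $\log Z$ has the law of $\ell(x)-\eta_d$. Its density at $t$ is proportional to $e^{-dt/2}\exp(-e^{-t}\|x\|^2/2)$, so it equals
$$\frac{\phi_t(x)}{\overline p_d(x)},\qquad\text{where}\quad \overline p_d(x)=\int_{\mathbb R}\phi_t(x)\,\mathrm dt=\frac{\Gamma(d/2)}{\pi^{d/2}\|x\|^{d}}. \tag{2.1}$$
Set $w=p_d/\overline p_d$. The acceptance probability is then $\min\{1,w(y)/w(x)\}$. The next computation is the one by which Kamatani (2014b, Lemma 2.1) proves reversibility.

**Lemma 2.1.** *The kernel $K$ is $P_d$-reversible, and for $g\in\mathcal F_d$,*
$$\mathcal E(g)=\frac12\int_{\mathbb R}\mathbb E\Big[(g(U_t)-g(V_t))^2\min\{w(U_t),w(V_t)\}\Big]\,\mathrm dt. \tag{2.2}$$

*Proof.* Given $x$ and $\log Z=t$, the proposal has the conditional law $R_t(x,\mathrm dy)$ of $V_t$ given $U_t=x$. Hence the joint law of $(X_0^d,\log Z,X_1^d)$, restricted to the event of acceptance, is
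$$p_d(x)\,\mathrm dx\;\frac{\phi_t(x)}{\overline p_d(x)}\,\mathrm dt\;R_t(x,\mathrm dy)\min\Big\{1,\frac{w(y)}{w(x)}\Big\}
=\min\{w(x),w(y)\}\,\gamma_t(\mathrm dx)R_t(x,\mathrm dy)\,\mathrm dt.$$
This is symmetric in $x$ and $y$. Rejections lie on the diagonal, so they affect neither the symmetry nor $\mathcal E(g)$. ∎

In particular the chain is stationary, and expanding the square gives $\mathcal E(g)=P_d\big(g\,(g-Kg)\big)$.

## 3 High-dimensional asymptotic theory

### 3.1 Consistency

Write
$$A_Mf=\frac1M\sum_{m=0}^{M-1}f(X_m^d).$$
In the terminology of Kamatani (2014b), $\mathrm{MpCN}(P_d)$ has *convergence rate* $T_d$ if
$$A_{M_d}f_d-P_d(f_d)\to0\quad\text{in probability as } d\to\infty \tag{3.1}$$
whenever $M_d\to\infty$ and $M_d/T_d\to\infty$. Here $f_d(x)=f((x_i)_{i\in E_d})$, for any $k$, any bounded continuous $f:\mathbb R^k\to\mathbb R$ and any $k$-element sets $E_d\subset\{1,\dots,d\}$. The case $T_d=1$ is called *consistency*.

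We will bound the worst-case error
$$e_d(M)=\sup_{f\in\mathcal F_d}\mathbb E\big[(A_Mf-P_d(f))^2\big].$$
If $e_d(M_d)\to0$, then (3.1) follows by rescaling $f$ to take values in $[0,1]$ and applying Chebyshev's inequality.

### 3.2 Assumption on the target distribution

For a probability measure $Q$ on $(0,\infty)$, let $P_d(Q)=\int N_d(0,zI_d)\,Q(\mathrm dz)$.

**Assumption 1.** *$Q$ has a strictly positive continuous density $q$.*

The original theorem assumes in addition that $q$ is continuously differentiable, and that $q$ and $q'$ vanish at $0$ and $\infty$.

Let $u(t)=e^tq(e^t)$ be the density of the log-scale. For $P_d=P_d(Q)$ we have $p_d=\int\phi_t\,u(t)\,\mathrm dt$. This is positive, and it is finite for $x\ne0$ because $\sup_t\phi_t(x)<\infty$. Dividing by $\overline p_d$ and using (2.1) gives
$$w(x)=\mathbb E\big[u(\ell(x)-\eta_d)\big]. \tag{3.2}$$

### 3.3 Main results

The following inequality takes the place of the diffusion limit.

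**Proposition 3.1.** *Suppose that Assumption 1 holds and $P_d=P_d(Q)$. For every $L>0$ there is a constant $C=C(L,Q,\rho)$ such that, for all $d\ge24$ and $g\in\mathcal F_d$,*
$$\operatorname{Var}_{P_d}(g)\le C\Big(d\,\mathcal E(g)+\frac1d\Big)+\int_{|t|>L}u(t)\,\mathrm dt.$$

It yields the main theorem.

**Theorem 3.1.** *Suppose that Assumption 1 holds and $P_d=P_d(Q)$. If $M_d/d\to\infty$, then $e_d(M_d)\to0$. In particular, $\mathrm{MpCN}(P_d)$ has convergence rate $d$.*

The same lemmas recover the light-tailed result, Theorem 3.2 of Kamatani (2014b).

**Theorem 3.2.** *Let $P_d=N_d(0,\sigma^2I_d)$ with $\sigma>0$. If $M_d\to\infty$, then $e_d(M_d)\to0$. In particular, $\mathrm{MpCN}(P_d)$ is consistent.*

### 3.4 Discussion

- The acceptance ratio is never expanded. It enters only through a lower bound for $w$ on an annulus, which is why no derivative of $q$ is needed.
- The test functions may depend on all coordinates and may vary arbitrarily with $d$. For example, the results cover indicators of arbitrary Borel sets.
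- Both theorems extend to initial distributions whose densities with respect to $P_d$ are bounded by a constant $b$ independent of $d$. The mean squared error is then at most $b\,e_d(M)$.
- The diffusion limit (Proposition 3.1 of Kamatani, 2014b) also describes the paths of the radius. We neither use nor reprove it. We also do not treat that paper's separate result on the unmixed pCN algorithm.

## 4 Proofs

### 4.1 Three elementary estimates

For $g\in\mathcal F_d$, write $\mu(t)=\gamma_t(g)$ and $v(t)=\operatorname{Var}_{\gamma_t}(g)$. The first estimate controls $g$ within each scale.

**Lemma 4.1.** *Let $J$ be a bounded interval, and let $B$ be a Borel set on which $w\ge c>0$. Then*
$$(1-\sqrt\rho)\int_Jv(t)\,\mathrm dt\le\frac{\mathcal E(g)}{c}+\int_J\gamma_t(B^{\mathsf c})\,\mathrm dt.$$

*Proof.* Put $D_t=(g(U_t)-g(V_t))^2\in[0,1]$. Gebelein's inequality (Lemma A.1) gives $\operatorname{Cov}(g(U_t),g(V_t))\le\sqrt\rho\,v(t)$. Therefore $(1-\sqrt\rho)\,v(t)\le\frac12\mathbb E[D_t]$. Moreover,
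$$D_t\le c^{-1}D_t\min\{w(U_t),w(V_t)\}+1_{\{U_t\notin B\}}+1_{\{V_t\notin B\}}.$$
Take half the expectation, integrate over $J$ and use (2.2). ∎

The second estimate, the Cramér–Rao inequality, compares different scales.

**Lemma 4.2.** *The function $\mu$ is continuously differentiable, and $\mu'(t)^2\le\frac d2\,v(t)$.*

*Proof.* We have $\partial_t\phi_t=s_t\phi_t$, where $s_t(x)=(e^{-t}\|x\|^2-d)/2$. Under $\gamma_t$, the function $s_t$ has the law of $(\xi_d-d)/2$, with mean $0$ and variance $d/2$. For $t$ in a bounded interval, $|s_t\phi_t|$ is dominated by a fixed multiple of a fixed Gaussian density. So we may differentiate under the integral:
$$\mu'(t)=\gamma_t(gs_t)=\operatorname{Cov}_{\gamma_t}(g,s_t).$$
The Cauchy–Schwarz inequality gives the bound. ∎

The third estimate relates time averages to the Dirichlet form. It uses the telescoping familiar from the mean ergodic theorem.

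**Lemma 4.3.** *For every $M\ge1$,*
$$e_d(M)^2\le\sup\big\{\operatorname{Var}_{P_d}(g):\ g\in\mathcal F_d,\ \mathcal E(g)\le2/M\big\}.$$

*Proof.* Given $f\in\mathcal F_d$, set $g=M^{-2}\sum_{i,j=0}^{M-1}K^{|i-j|}f$, which belongs to $\mathcal F_d$. By stationarity,
$$\mathbb E\big[(A_Mf-P_d(f))^2\big]=\operatorname{Cov}_{P_d}(f,g)\le\operatorname{Var}_{P_d}(g)^{1/2}.$$
For each $i$, summing separately over $j\ge i$ and $j<i$ gives
$$\sum_{j=0}^{M-1}\big(K^{|i-j|}f-K^{|i-j|+1}f\big)=(f-K^{M-i}f)+(Kf-K^{i+1}f).$$
The right-hand side lies in $[-2,2]$. Hence $|g-Kg|\le2/M$, and $\mathcal E(g)=P_d(g\,(g-Kg))\le2/M$. ∎

### 4.2 Convergence rate in the heavy-tailed case

*Proof of Proposition 3.1.* Take
$$J=[-L,L],\qquad B=\{x:|\ell(x)|\le L+1\},\qquad c=\tfrac12\min_{|t|\le L+2}u(t)>0.$$
By Lemma A.2, $\mathbb P(|\eta_d|>1)\le224/d^2\le1/2$. Thus (3.2) gives $w\ge c$ on $B$. Also, for $t\in J$,
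$$\gamma_t(B^{\mathsf c})=\mathbb P(|t+\eta_d|>L+1)\le224/d^2.$$
Lemma 4.1 now yields
$$\int_Jv\le\frac1{1-\sqrt\rho}\Big(\frac{\mathcal E(g)}c+\frac{448L}{d^2}\Big). \tag{4.1}$$
For $t\in J$, the Cauchy–Schwarz inequality and Lemma 4.2 give
$$(\mu(t)-\mu(0))^2\le L\int_J(\mu')^2\le\frac{Ld}2\int_Jv.$$
For every $t$ we have $\gamma_t\big((g-\mu(0))^2\big)=v(t)+(\mu(t)-\mu(0))^2$, and this quantity is at most $1$. Integrating it against $u$, over $J$ and over its complement, we obtain
$$\operatorname{Var}_{P_d}(g)\le P_d\big((g-\mu(0))^2\big)\le\Big(\max_Ju+\frac{Ld}2\Big)\int_Jv+\int_{|t|>L}u(t)\,\mathrm dt.$$
Substituting (4.1) completes the proof. ∎

*Proof of Theorem 3.1.* By Lemma 4.3 and Proposition 3.1, for each $L>0$ and $d\ge24$,
$$e_d(M_d)^2\le C(L,Q,\rho)\Big(\frac{2d}{M_d}+\frac1d\Big)+\int_{|t|>L}u(t)\,\mathrm dt.$$
Let $d\to\infty$ and then $L\to\infty$. ∎

### 4.3 Consistency in the Gaussian case

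*Proof of Theorem 3.2.* The chain $\{X_m^d/\sigma\}_m$ is the MpCN chain for $\gamma_0$, so we may assume $P_d=\gamma_0$. By Lemma 4.3, it suffices to show that $v(0)\to0$ for every sequence $g=g_d\in\mathcal F_d$ with $\mathcal E(g_d)\to0$.

Fix $\epsilon\in(0,1)$. By the central limit theorem, $\sqrt d\,\eta_d$ converges in law to $N(0,2)$. Choose $a>0$ with $\mathbb P(\sqrt d\,|\eta_d|>a)\le\epsilon$ for all large $d$, and take
$$J=[0,\epsilon/\sqrt d\,],\qquad B=\{x:|\ell(x)|\le(a+1)/\sqrt d\,\}.$$
Then $\gamma_t(B^{\mathsf c})\le\epsilon$ for $t\in J$. By (2.1), with $s=\ell(x)$,
$$w(x)=\frac{(d/(2e))^{d/2}}{\Gamma(d/2)}\exp\Big(-\frac d2(e^s-1-s)\Big).$$
The first factor is asymptotic to $\sqrt{d/(4\pi)}$ by Stirling's formula, and $e^s-1-s\le s^2$ for $|s|\le1$. So there is $c_a>0$ such that $w\ge c_a\sqrt d$ on $B$ for all large $d$. Dividing the inequality of Lemma 4.1 by the length of $J$ gives
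$$(1-\sqrt\rho)\min_Jv\le\frac{\mathcal E(g_d)}{c_a\epsilon}+\epsilon.$$

Functions in $\mathcal F_d$ have variance at most $1/4$. Since $v(t)=\gamma_t(g^2)-\mu(t)^2$, Lemma 4.2 applied to $g^2$ and to $g$ gives $|v'|\le3\sqrt{d/8}\le2\sqrt d$. Hence $v(0)\le\min_Jv+2\epsilon$, and
$$\limsup_{d\to\infty}v(0)\le\frac{\epsilon}{1-\sqrt\rho}+2\epsilon.$$
Let $\epsilon\to0$. ∎

## Appendix A. Two standard estimates

**Lemma A.1** (Gebelein, 1941). *For $g\in L^2(\gamma_t)$, we have $\operatorname{Cov}(g(U_t),g(V_t))\le\sqrt\rho\,\operatorname{Var}_{\gamma_t}(g)$.*

*Proof.* By scaling, take $t=0$. Let $\{h_n\}_{n\in\mathbb N_0^d}$ be the orthonormal Hermite basis of $L^2(\gamma_0)$, and write $|n|=\sum_in_i$. For $\lambda,\kappa\in\mathbb R^d$,
$$\mathbb E\Big[e^{\langle\lambda,U_0\rangle-\|\lambda\|^2/2}\,e^{\langle\kappa,V_0\rangle-\|\kappa\|^2/2}\Big]=e^{\sqrt\rho\,\langle\lambda,\kappa\rangle}.$$
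Comparing coefficients gives $\mathbb E[h_n(U_0)h_{n'}(V_0)]=\rho^{|n|/2}1_{\{n=n'\}}$. For $g=\sum_nb_nh_n$, the covariance is therefore $\sum_{n\ne0}\rho^{|n|/2}b_n^2\le\sqrt\rho\sum_{n\ne0}b_n^2$. ∎

**Lemma A.2.** *For $d\ge24$, we have $\mathbb P(|\eta_d|>1)\le224/d^2$.*

*Proof.* If $|\eta_d|>1$, then $|\xi_d-d|>d/2$. Since $\mathbb E[(\xi_d-d)^4]=12d(d+4)$, Markov's inequality bounds the probability by $192(d+4)/d^3\le224/d^2$. ∎
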